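# Nearly Parametric Recovery of Latent Factors from Sequencing Counts with a Fixed Number of Samples

Claude

*Autonomous unpublished manuscript*

**Summary.** A sequencing experiment reports counts for very many genes on a handful of samples. The standard model for these data is negative binomial, with log-linear means and a separate unknown dispersion for each gene. Hidden factors enter on the log scale. In linear models, the singular value decomposition recovers such factors when the number of samples $n$ is fixed and the number of genes $m$ diverges. Here we develop the corresponding theory for counts, with bounded sequencing depth and nonrandom gene-specific parameters. We show that the factor space and its dimension $r$ can be estimated consistently. For almost every factor space, and any fixed $n$ above an explicit threshold, the error is $m^{-1/2+o(1)}$. No estimator attains the rate $m^{-1/2}$ on a set of factor spaces of positive measure. With $d$ treatment groups and a known dispersion, which includes the Poisson model, the optimal rate is $m^{-1/2}\exp\{(\log m)^{r/(n-d)+o(1)}\}$. With unknown gene-specific dispersions, the exponent $r/(n-d)$ increases to at most $2r/(\lfloor n/2\rfloor-d)$.

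**Key words:** Diophantine approximation; Incidental parameters; Negative binomial; RNA sequencing; Surrogate variables.

## 1. Introduction

Surrogate variable methods rest on the idea that many genes can compensate for few samples. Leek (2011) made this precise for a linear factor model with nonrandom loadings and gene-specific variances: with $n$ fixed and $m\to\infty$, the right singular vectors recover the factor space, and the eigenvalues recover its dimension. That theory was developed for continuous measurements, and the article closes by asking about binary data.

Expression is now measured mostly by sequencing. The count $x_{ij}$ for gene $i$ in sample $j$ is usually modeled as negative binomial (Love, Huber, and Anders, 2014). With hidden factors included, the model is

$$\mathrm E(x_{ij})=\mu_{ij}=\ell_j\exp(b_i\cdot s_j+\gamma_i\cdot g_j),\qquad \mathrm{var}(x_{ij})=\mu_{ij}+\phi_i\mu_{ij}^2. \tag{1}$$

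Here $\ell_j>0$ is a known library size, $s_j$ is column $j$ of a known $d\times n$ design matrix $S$, and $g_j$ is column $j$ of an unknown $r\times n$ factor matrix $G$. The dispersion $\phi_i=0$ gives the Poisson distribution. Models of this kind motivate many methods for finding unwanted variation (Leek, 2014; Risso et al., 2014; Townes et al., 2019). The linear theory does not apply to them, since neither the counts nor their shifted logarithms have a low-rank mean matrix.

Earlier theory leaves model (1) with fixed $n$ open. Chen and Storey (2015) extended Leek's results to exponential families, but they place the low-rank structure on the means and require a known variance function. Likelihood theory for nonlinear factor models lets both dimensions diverge (Chen, Li, and Zhang, 2020; Chen, Fernández-Val, and Weidner, 2021). For binary data with a nonlinear link, the factors are typically not identified at any fixed $n$ (Haberman, 2005; Cui and Xu, 2026). With a known dispersion, consistency in model (1) is to be expected from the mixture approach of Kiefer and Wolfowitz (1956), but that approach gives no rate. Parametric rates in problems with incidental parameters (Neyman and Scott, 1948) usually come from moment conditions that eliminate those parameters exactly (Andersen, 1970; Bonhomme, 2012). Dhaene and Weidner (2023) proposed using approximate conditions when exact ones are unavailable.

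In this article we show that $G$ is identified in model (1), even though every gene has its own unknown dispersion. We then show that almost every $G$ can be estimated at a rate within a subpolynomial factor of $m^{-1/2}$, and that such a factor is unavoidable. Its size is governed by how closely integer combinations of the columns of $G$ can approach zero. Diophantine approximation plays a related role in boxcar deconvolution (Johnstone and Raimondo, 2004).

## 2. Asymptotic Factor Recovery from Counts

### 2.1 *Assumptions*

The samples belong to $d$ known groups, each of size at least two, and $S$ is the matrix of group indicators. This covers saturated factorial designs, and $d=1$ gives a gene-specific intercept alone. The part of $G$ in the row space of $S$ can be absorbed into the $b_i$. We therefore take $1\le r<n-d$ and

$$G\in\mathcal G_r=\{G\in\mathbb R^{r\times n}:GG^T=I,\ GS^T=0\}.$$

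As in Corollary 1 of Leek (2011), the target is the row space of $G$. We measure error by $\mathrm{dist}(G,G')=\|G^TG-G'^TG'\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. "Almost every" refers to the uniform distribution on $\mathcal G_r$.

The counts are independent, and the parameters $\beta_i=(b_i,\gamma_i)$ and $\phi_i$ are nonrandom. We assume the following for a given constant $B$ and a given set $\Phi$.

1. $\|\beta_i\|\le B$ and $\phi_i\in\Phi$ for all $i$.
2. The smallest eigenvalue of $m^{-1}\sum_{i=1}^m\gamma_i\gamma_i^T$ is at least $1/B$.
3. One of two cases holds.
   - *Known dispersion:* $\Phi=\{\phi\}$ with $\phi\ge0$.
   - *Unknown dispersions:* $\Phi$ is a compact interval in $(0,\infty)$, and $n>d+2r$.

Assumption 1 keeps expected counts bounded, so the information about any one gene stays bounded. Assumption 2 says that the factors are pervasive. We write $\sup\Pr_G$ for the supremum of a probability over all gene-specific parameters satisfying assumptions 1–2.

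### 2.2 *Consistent Estimation of G and r*

For $k\in\mathbb N^n$, where $\mathbb N$ includes zero, let $|k|=\sum_jk_j$. Define the scaled factorial moments

$$\widehat M(k)=\frac1m\sum_{i=1}^m\prod_{j=1}^n\frac{x_{ij}(x_{ij}-1)\cdots(x_{ij}-k_j+1)}{\ell_j^{k_j}}.$$

For a distribution $F$ of $(b,\gamma,\phi)$, put

$$M_{G,F}(k)=\int e^{b\cdot Sk+\gamma\cdot Gk}\,q_k(\phi)\,dF,\qquad q_k(\phi)=\prod_{j=1}^n\prod_{l=0}^{k_j-1}(1+l\phi). \tag{2}$$

Then $\mathrm E\widehat M=M_{G,F_m}$, where $F_m$ is the empirical distribution of the gene-specific parameters.

Let $\mathcal F_r$ be the set of distributions on $\{\|\beta\|\le B\}\times\Phi$ with $\int\gamma\gamma^TdF\succeq I/B$. Our estimator is

$$(\widehat G,\widehat F)\in\mathop{\rm argmin}_{\mathcal G_r\times\mathcal F_r}\|\widehat M-M_{G,F}\|_*,\qquad \|M\|_*=\sup_k\frac{|M(k)|}{(|k|+2)^{2|k|}}. \tag{3}$$

To estimate the dimension we use a threshold of the same order as in Leek (2011). Fix $0<\eta<1/2$. Let $\hat r$ be the smallest dimension for which the minimum in (3) is at most $m^{-\eta}$, with $\hat r=n$ if there is none.

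**THEOREM 1:** *Suppose the data follow model (1) and assumptions 1–3 hold. Then for every $G\in\mathcal G_r$ and every $\varepsilon>0$,*

$$\sup\Pr\nolimits_G\{\mathrm{dist}(\widehat G,G)>\varepsilon\}\to0,\qquad \sup\Pr\nolimits_G(\hat r\ne r)\to0 .$$

All proofs are in the Appendix. By Theorem 1, the rate below also holds when $r$ is replaced by $\hat r$ in (3).

### 2.3 *Rate of Convergence*

Let $A$ be the $(d+r)\times n$ matrix obtained by stacking $S$ and $G$. A subscript $J$ selects the columns in $J$. We call $G$ *generic* if the following holds for every set $J$ of samples that meets all groups and has $N_J=|J|-d\ge r$. The matrix $A_J$ has rank $d+r$, and for each $\varepsilon>0$ there is a $c>0$ such that

$$\|G_Jv\|\ge c\|v\|^{1-N_J/r-\varepsilon}\quad\text{for all nonzero }v\in\mathbb Z^J\text{ with }S_Jv=0. \tag{4}$$

Almost every $G$ is generic (Appendix A.2).

**THEOREM 2:** *Suppose the data follow model (1), assumptions 1–3 hold, and $G$ is generic. With unknown dispersions, suppose also that $\lfloor n/2\rfloor>d+2r$. Set*

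$$\kappa=\frac r{n-d}\quad(\text{known dispersion}),\qquad \kappa=\frac{2r}{\lfloor n/2\rfloor-d}\quad(\text{unknown dispersions}).$$

*Then $\kappa<1$, and for every $\varepsilon>0$,*

$$\sup\Pr\nolimits_G\Big[\mathrm{dist}(\widehat G,G)>m^{-1/2}\exp\{(\log m)^{\kappa+\varepsilon}\}\Big]\to0.$$

*In particular, the error is at most $m^{-1/2+o(1)}$ in probability.*

The mechanism is easiest to see for Poisson counts, where the moment (2) is an analytic function of $Ak$. For generic $G$, distinct indices never share a value of $Ak$. However, about $K^{n-d}$ indices of order $K$ have the same group totals, and $G$ maps them into an $r$-dimensional region of diameter about $K$. Values on so dense a set determine the analytic function to within roughly $\exp(-K^{(n-d)/r})$. Estimating moments of order $K$ inflates the noise by only $\exp(CK\log K)$. Bias can therefore be removed much faster than variance accumulates.

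Unknown dispersions break this argument, because $q_k(\phi)$ varies with $k$ in a different way for each gene. The main step of the proof is to raise the indices of half the samples by a large integer $T$. Up to a common factor, $q_k(\phi)$ then becomes a polynomial in $1/(1+T\phi)$ whose coefficients are close to those of a single monomial. The dispersion then acts almost like the coefficient of one additional known covariate.

### 2.4 *Optimality*

**THEOREM 3:** *In either case of assumption 3, suppose $B$ exceeds a constant depending only on $n$, $\Phi$, and the library sizes. Let $\widetilde G_m$ be any sequence of estimators, and let $0<\kappa_1<r/(n-d)$. Then the set of $G\in\mathcal G_r$ for which*

$$\sup\Pr\nolimits_G\Big[\mathrm{dist}(\widetilde G_m,G)>m^{-1/2}\exp\{(\log m)^{\kappa_1}\}\Big]\le\frac13 \tag{5}$$

*has outer measure tending to zero.*

For a known dispersion, Theorems 2 and 3 identify the optimal exponent as $r/(n-d)$. In both cases they exclude the rate $m^{-1/2}$, even multiplied by any power of $\log m$, on every set of factor spaces of positive measure.

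## 3. Example: Application to Sequencing Designs

Table 1 evaluates the exponents for several designs. As $n$ grows, the exponent is of order $r/n$ whether or not the dispersions are known. The last row has the dimensions of the nitric oxide study analyzed by Leek (2011). With unknown dispersions, that design is covered by Theorem 1 but is too small for Theorem 2.

**Table 1.** *The exponent $\kappa$ in the rate $m^{-1/2}\exp\{(\log m)^{\kappa+o(1)}\}$.*

| $(n,d,r)$ | Known dispersion (exact) | Unknown dispersions (upper bound) |
|---|---|---|
| (12, 1, 1) | 1/11 | 2/5 |
| (20, 2, 1) | 1/18 | 1/4 |
| (20, 2, 3) | 1/6 | 3/4 |
| (100, 2, 5) | 5/98 | 5/24 |
| (12, 4, 3) | 3/8 | consistency only |

## 4. Discussion

In the negative binomial model, a large number of genes is enough to recover the hidden factors. Neither the sample size nor the sequencing depth needs to grow, and no distribution for the loadings or dispersions needs to be specified. For almost every factor space, the cost of the gene-specific parameters is smaller than any power of $m$ and larger than any power of $\log m$.

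The results have limitations. With unknown dispersions, the upper and lower exponents differ by a factor that approaches four for large $n$. The convergence in Theorem 2 is not claimed to be uniform in $G$. Factors that are exact batch indicators are not generic, so for them we prove only consistency. Finally, (3) is a nonconvex problem, and we have not studied its computation or its behavior at realistic values of $m$.

## Appendix: Proofs

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they may depend on $n,B,\Phi,\varepsilon,G$, and the library sizes. They never depend on $m$, $K$, the mixing distributions, or a competing matrix $G'$.

We use four classical inequalities for a polynomial $p$ of degree at most $D\ge1$ on $[-1,1]$ (DeVore and Lorentz, 1993):

- Bernstein: $|p'(y)|\le D(1-y^2)^{-1/2}\|p\|_\infty$.
- Markov: $\|p'\|_\infty\le D^2\|p\|_\infty$.
- Nikolskii: $\|p\|_\infty\le CD^2\|p\|_1$.
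- Each coefficient of $p$ has modulus at most $C^D\|p\|_\infty$.

They extend to other fixed intervals by rescaling, and to cubes one coordinate at a time.

### A.1 *Proof of Theorem 1*

**LEMMA 1:** *Let $(G,F)\in\mathcal G_r\times\mathcal F_r$ and $(G',F')\in\mathcal G_{r'}\times\mathcal F_{r'}$ with $r'\le r$. If $M_{G,F}=M_{G',F'}$, then $G$ and $G'$ have the same row space.*

*Proof.* Put $\theta=S^Tb+G^T\gamma$ and $\lambda_j=e^{\theta_j}\xi_j$. Here, given $(\beta,\phi)$, the $\xi_j$ are independent gamma variables with mean one and variance $\phi$, and $\xi_j=1$ if $\phi=0$. Then $M_{G,F}(k)=\mathrm E\lambda^k$.

Since $\lambda$ has an exponential moment, its moments determine its law. Hence $\mathrm E\lambda^k$ agrees under the two models for all complex $k$ with nonnegative real parts. If $\phi$ is known, we cancel $\mathrm E\xi^k$ for real $k\ge0$ and conclude that the two laws of $\theta$ agree.

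For unknown dispersions, put $\alpha=1/\phi$, and let $\nu$ be the difference of the two laws of $(\theta,\alpha)$. Suppose $\nu\ne0$, and let $\alpha^*$ be the largest value of $\alpha$ on its support. Since $n>d+2r$, there is a $w\ne0$ annihilated by $S$, $G$, and $G'$. In particular, $\sum_jw_j=0$. Taking $k=y+\mathrm i\tau w$ with real $y\ge0$ gives

$$\int e^{\theta\cdot y}\alpha^{-\sum_jy_j}\,\Gamma(\alpha)^{-n}\prod_j\Gamma(\alpha+y_j+\mathrm i\tau w_j)\,d\nu=0 .$$

For each of the $n'$ indices with $w_j\ne0$, divide by $\Gamma(y_j+\mathrm i\tau w_j)$. By Stirling's formula, the resulting ratio is $(\mathrm i\tau w_j)^\alpha\{1+O(1/\tau)\}$ as $\tau\to\infty$, uniformly in $\alpha$. Thus

$$\int\tau^{n'\alpha}\,\omega_y(\alpha)\,d\nu_y(\alpha)=O(\tau^{n'\alpha^*-1}),$$

where $\omega_y$ is continuous and nowhere zero, and $\nu_y$ is the $\alpha$-marginal of $e^{\theta\cdot y}\nu$.

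A compactly supported complex measure whose Laplace transform is $O(e^{at})$ as $t\to+\infty$ vanishes on $(a,\infty)$. To see this, multiply the transform of its restriction to $(a,\infty)$ by $e^{-at}$. The result is entire of exponential type and bounded on both axes. It is constant by the Phragmén–Lindelöf and Liouville theorems, and it tends to zero as $t\to-\infty$.

So $\nu_y$ vanishes on $\{\alpha>\alpha^*-1/n'\}$ for every $y\ge0$. By uniqueness of Laplace transforms in $\theta$, so does $\nu$, which is a contradiction.

In both cases the laws of $\theta$ agree. The projection of $\theta$ on $\ker S$ has second moment matrix $G^T(\int\gamma\gamma^TdF)G$, whose range is the row space of $G$. The same holds for $G'$. ∎

Under assumption 1 the counts have a uniformly bounded exponential moment. Hence the standard deviation of $\widehat M(k)$ is at most $m^{-1/2}(C|k|)^{|k|}$. Summing over $k$,

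$$\mathrm E\|\widehat M-M_{G,F_m}\|_*\le Cm^{-1/2},\qquad\text{so}\qquad \mathrm E\|M_{\widehat G,\widehat F}-M_{G,F_m}\|_*\le 2Cm^{-1/2}. \tag{A1}$$

The set $\mathcal G_r\times\mathcal F_r$ is compact when $\mathcal F_r$ has the weak topology. The map $(G,F)\mapsto M_{G,F}$ is continuous for $\|\cdot\|_*$, because $M_{G,F}(k)\le(C|k|)^{|k|}$.

By Lemma 1, $\|M_{G,F}-M_{G',F'}\|_*$ is therefore bounded away from zero, uniformly in $F$ and $F'$, both when $\mathrm{dist}(G,G')\ge\varepsilon$ and when $r'<r$. Together with (A1), this proves Theorem 1. ∎

### A.2 *Generic Factors*

A uniform $G$ is obtained by orthonormalizing a matrix $G^\circ$ whose rows are independent standard normal vectors in $\ker S$. Orthonormalization does not affect genericity, and the rank conditions hold almost surely. For $v$ as in (4),

$$\Pr\big(\|G_J^\circ v\|\le\|v\|^{1-N_J/r-\varepsilon}\big)\le C\|v\|^{-N_J-r\varepsilon}.$$

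This is summable over a lattice of rank $N_J$, and almost surely no $G_J^\circ v$ is zero. By the Borel–Cantelli lemma, almost every $G$ is generic.

Through Section A.4, fix a generic $G$ under the hypotheses of Theorem 2. Put $N_*=n-d$ for a known dispersion and $N_*=\lfloor n/2\rfloor-d$ otherwise. For a small $\varepsilon>0$ and a large integer $K$, put

$$\rho=K^{1-N_*/r+\varepsilon},\qquad D=\lfloor K^{N_*/r-2\varepsilon}\rfloor .$$

Thus $D\rho/K\to0$.

**LEMMA 2:** *Let $J$ meet all groups, with $N_J\ge N_*$. For large $K$, each $y\in\mathbb R^J$ with $S_Jy\in\mathbb Z^d$ admits a $v\in\mathbb Z^J$ such that*

$$S_Jv=S_Jy,\qquad\|v-y\|\le K/\log K,\qquad\|G_J(v-y)\|\le\rho .$$

*Proof.* For large $X$, the symmetric convex body

$$\mathcal C=\{y\in\ker S_J:\|y\|\le X,\ \|G_Jy\|\le X^{1-N_J/r}\}$$

has volume at least $c$. By (4), its first minimum with respect to the lattice $\mathbb Z^J\cap\ker S_J$ is at least $X^{-o(1)}$.

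Minkowski's second theorem bounds the product of the successive minima by $C/\mathrm{vol}(\mathcal C)$ (Cassels, 1959). The last minimum is therefore at most $X^{o(1)}$. Rounding coordinates with respect to $N_J$ independent short lattice vectors shows that lattice translates of $X^{o(1)}\mathcal C$ cover $\ker S_J$.

Apply this to $y-v^0$, where $v^0$ is any integer vector with the same group totals as $y$. Take $X=K^{1-\varepsilon'}$ with $\varepsilon'>0$ sufficiently small. ∎

**LEMMA 3:** *With unknown dispersions, the samples can be split into sets $J_0,J_1$, each meeting all groups and having at least $\lfloor n/2\rfloor$ elements, such that $Ap_0=Ap_1$ for probability vectors $p_0,p_1$ with supports exactly $J_0,J_1$.*

*Proof.* By genericity, deleting one column does not lower the rank of $A$. Deleting two lowers it only if they form a group. Hence no coordinate vanishes identically on $\ker A$, and two coordinates are proportional there only if they form a group. In that case they have opposite signs.

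Choose $w\in\ker A$ with no zero entry. Since $\dim\ker A\ge2$, we can join $w$ to $-w$ by a path in $\ker A$ that crosses the distinct coordinate hyperplanes one at a time. Each crossing changes the number of positive entries by at most one. So some $w\in\ker A$ with no zero entry has exactly $\lfloor n/2\rfloor$ positive entries.

The group totals of this $w$ vanish, so both signs occur in each group. Take $p_0$ and $p_1$ to be its normalized positive and negative parts. ∎

### A.3 *Removing the Dispersions*

We describe the construction for unknown dispersions first. Choose $s^*\in\mathbb N^d$ with $|s^*|=K$ and $\|s^*-KSp_0\|_\infty\le1$. Put $z^*=KGp_0$ and

$$\Omega=\{v\in\mathbb N^n:Sv=s^*\},\qquad\Omega_z=\{v\in\Omega:\|Gv-z\|\le\rho\}.$$

Let $T=T_0K^2$ for a large integer constant $T_0$. Put $k^0=T\mathbf 1_{J_1}$ and $\zeta=1/(1+T\phi)$. Since $1-\zeta=T\phi\zeta$, every $v\in\Omega$ satisfies

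$$q_{k^0+v}(\phi)=q_{k^0}(\phi)\,\zeta^{-K}\sum_{t=0}^K\pi_t(v)\zeta^t, \tag{A2}$$

where the $\pi_t(v)$ are defined by the polynomial identity

$$\sum_t\pi_t(v)\zeta^t=\prod_{j\in J_0}\prod_{l=0}^{v_j-1}\Big\{\zeta+\frac lT(1-\zeta)\Big\}\prod_{j\in J_1}\prod_{l=0}^{v_j-1}\Big\{1+\frac lT(1-\zeta)\Big\}.$$

Write $u=u(v)=\sum_{j\in J_0}v_j$ and $Q_i(v)=\sum_{j\in J_i}v_j(v_j-1)/2$. The factors with $l=0$ show that

$$\pi_0(v)=0\ \text{ if }u>0,\qquad\pi_K(v)=0\ \text{ if }u<K. \tag{A3}$$

Give Laurent polynomials $\sum a_t\zeta^t$ the submultiplicative norm $\sum2^{|t|}|a_t|$. Since $(Q_0+Q_1)/T\le1/T_0$, expanding the product gives, in this norm,

$$\sum_t\pi_t(v)\zeta^{t-u}=1+\frac{Q_0(v)(\zeta^{-1}-1)+Q_1(v)(1-\zeta)}T+O(T_0^{-2}). \tag{A4}$$

For $0\le t\le K$, let $I_t=J_1$ if $t\le K/2$ and $I_t=J_0$ otherwise. Put $\bar t=\min(t,K-t)$. When $u(v)=t$, the entries of $v$ outside $I_t$ sum to $\bar t$. Fix one reference sample in each of $J_0$ and $J_1$. Let $(\psi_a)$ be the following family of functions on $\Omega$:

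- (i) $\pi_t(v)$, for $0\le t\le K$.
- (ii) $K^{-1}(e\cdot v)\pi_t(v)$, for $0\le t\le K$ and $e$ in a fixed orthonormal basis of the vectors in $\ker A$ supported on $I_t$.
- (iii) $\bar t^{-1}v_j\pi_t(v)$, for $0<t<K$ and each nonreference sample $j\notin I_t$.
- (iv) $T_0\{u(v)-t\}\pi_t(v)$, for $0<t<K$.

For a known dispersion we use a reduced construction. Let $p_0$ be uniform on all samples and $k^0=0$. There is only the index $t=u=0$, with $\pi_0=1$ and $I_0$ the set of all samples. Only types (i) and (ii) occur.

**LEMMA 4:** *There are constants $T_0$ and $c_1>0$ for which the following holds when $K$ is large. We have $\sum_a|\psi_a(v)|\le C$ on $\Omega$. For all real coefficients $f_a$ and all $z$ with $\|z-z^*\|_\infty\le c_1K$,*

$$\max_{v\in\Omega_z}\Big|\sum_af_a\psi_a(v)\Big|\ge c\max_a|f_a| .$$

*Proof.* The constants in this proof do not depend on $T_0$. In type (iii), $v_j/\bar t\le1+|u-t|\le2^{|u-t|}$. The upper bound therefore follows from (A4).

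For the lower bound, normalize so that $\max|f_a|=1$. By (A4), $\sum_af_a\psi_a(v)$ differs by $O(1/T_0)$ from

$$f^{(1)}_u+\frac{f^{(2)}_u\cdot v}K+\frac{f^{(3)}_u\cdot v}{\bar u}+\frac{f^{(4)}_{u-1}Q_0(v)+f^{(4)}_{u+1}Q_1(v)}{K^2}. \tag{A5}$$

Superscripts indicate the type, and terms that are not in the family are omitted. The vector $f_u^{(2)}$ lies in $\ker A$ and is supported on $I_u$. The vector $f^{(3)}_u$ is supported on the nonreference samples outside $I_u$.

Fix $u$ and write $I=I_u$. Let $p$ and $p'$ be the vectors of Lemma 3 supported on $I$ and on $I^c$. Call $x\in\mathbb N^{I^c}$ *allowed* if $|x|=\bar u$ and $\|x-\bar up'\|\le c_1K$. Allowed vectors exist for large $K$.

Since $A_I$ has full row rank and $Ap=Ap'$, for each allowed $x$ the equation

$$A_Iy=(s^*,z)-A_{I^c}x$$

has a solution $y_0$ within $Cc_1K+C$ of $(K-\bar u)p$. Recall that $K-\bar u\ge K/2$. If $c_1$ is small, all points $y=y_0+K\xi$ with $\xi\in\ker A_I$ and $\|\xi\|\le c_1$ therefore have entries at least $cK$.

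By Lemma 2, each such $(x,y)$ is within $K/\log K$ of a point $v\in\Omega_z$ that equals $x$ on $I^c$. This point has $u(v)=u$. Hence (A5), evaluated at any such $(x,y)$, has modulus at most

$$X=\max_{v\in\Omega_z}\Big|\sum_af_a\psi_a(v)\Big|+\frac C{T_0}+\frac C{\log K}.$$

We now bound the coefficients in three steps.

First, $\ker A_I\ne\{0\}$. The quadratic part of (A5) in $\xi$ is $f^{(4)}_{u+1}\|\xi\|^2/2$ if $u\le K/2$, and $f^{(4)}_{u-1}\|\xi\|^2/2$ otherwise. Letting $u$ vary gives $|f^{(4)}_t|\le CX$ for all $0<t<K$.

Second, the last term of (A5) is now $O(X)$. Varying $\xi$ in the remaining terms gives $\|f^{(2)}_u\|\le CX$.

Third, we are left with $|f^{(1)}_u+f^{(3)}_u\cdot x/\bar u|\le CX$ for all allowed $x$. If $\bar u=0$, only $f_u^{(1)}$ is present. If $0<\bar u\le c_1K/2$, the points $x/\bar u$ include all vertices of the simplex. Otherwise they come within $O(1/K)$ of every point in a fixed neighborhood of $p'$ in the simplex. Since the reference coordinate of $f^{(3)}_u$ is zero, in each case $|f^{(1)}_u|+\|f^{(3)}_u\|\le CX$.

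Thus $1\le CX$, and the lemma follows on taking $T_0$ and $K$ large. For a known dispersion, $I^c$ is empty, (A5) has only its first two terms, and the same argument applies. ∎

The next lemma allows the coefficients to vary with $Gv$. It is a weighted form of the usual norming-set argument (see Jetter, Stöckler, and Ward, 1999).

**LEMMA 5:** *Let the $f_a$ be entire functions on $\mathbb C^r$, real on $\mathbb R^r$, and bounded by $\Lambda$ on the polydisc $\|z-z^*\|_\infty\le3c_1K$. Put $Y(v)=\sum_af_a(Gv)\psi_a(v)$. For large $K$ and all real $z$ with $\|z-z^*\|_\infty\le c_1K/D$,*

$$\max_a|f_a(z)|\le C\Big\{\max_{v\in\Omega}|Y(v)|+\Lambda e^{-D/4}\Big\}.$$

*Proof.* Write $z=z^*+c_1Ky$. Let $P_a(y)$ be the Taylor polynomial of $f_a$ of total degree $D$. Cauchy's estimates along complex lines give $|P_a-f_a|\le\Lambda e^{-D}$ on $[-1,1]^r$.

Put $\omega(y)=\prod_i(1-y_i^2)^D$. Let $\mathcal M$ be the maximum of $|\omega P_a|$ over $a$ and the cube, attained at $y^*$. If $\|y^*\|_\infty>1/2$, then $\mathcal M\le2\Lambda(3/4)^D\le2\Lambda e^{-D/4}$.

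Otherwise, apply Lemma 4 at $z^*+c_1Ky^*$. It gives a $v\in\Omega$ with

$$\Big|\sum_a(\omega P_a)(y^*)\psi_a(v)\Big|\ge c\mathcal M,$$

and the point $y_v=(Gv-z^*)/(c_1K)$ is within $C\rho/K$ of $y^*$. By Bernstein's inequality, each $\omega P_a$ changes by at most $CD(\rho/K)\mathcal M=o(1)\mathcal M$ between these points. Therefore

$$c\mathcal M\le|Y(v)|+C\Lambda e^{-D}+o(1)\mathcal M .$$

In both cases $\mathcal M$ satisfies the stated bound. Finally, $\omega\ge1/2$ when $\|y\|_\infty\le1/D$. ∎

### A.4 *Proof of Theorem 2*

Fix $\kappa<\kappa'<1$. For $G'\in\mathcal G_r$ and $F,F'\in\mathcal F_r$, put $\tau=\|M_{G',F'}-M_{G,F}\|_*$. We show that, uniformly in $G'$, $F$, and $F'$,

$$\mathrm{dist}(G,G')\le C\tau\exp\{(\log1/\tau)^{\kappa'}\}\quad\text{for all sufficiently small }\tau>0. \tag{A6}$$

The case $\tau=0$ is Lemma 1. Since $\kappa'$ is arbitrary, (A1) and (A6) give the theorem.

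*Step 1: linearization.* By Section A.1, $\mathrm{dist}(G,G')\to0$ uniformly as $\tau\to0$. Replace $G'$ by $(G'G^T)^{-1}G'=G+E$, and transform its loadings accordingly. Then $EA^T=0$, and the singular values of $E$ are the tangents of the principal angles between the two row spaces.

Thus $\delta=\|E\|_F$ tends to zero with $\tau$, and $\mathrm{dist}(G,G')\le\sqrt2\,\delta$. We may assume $0<\delta\le1$. The transformed $F'$ has $\|\beta\|\le B$ and $\int\gamma\gamma^TdF'\succeq I/(2B)$.

For unknown dispersions, put

$$R=nT+K,\qquad W=e^{\beta\cdot Ak^0+b\cdot s^*}q_{k^0}(\phi)\zeta^{-K}.$$

For a known dispersion, put $R=K$, $W=e^{b\cdot s^*}$, and $\zeta=1$, and divide each moment by the known number $q_k(\phi)\ge1$. Let $\Lambda$ denote $\exp(CR\log R)$, where $C$ may increase from line to line. Define

$$h_t(z)=\int W\zeta^te^{\gamma\cdot z}\{(1+\gamma\cdot Ek^0)\,dF'-dF\},\qquad H_t(z)=\int W\zeta^te^{\gamma\cdot z}E^T\gamma\,dF' .$$

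For $|k|\le R$, the two moments differ by at most $\Lambda\tau$, and $|e^{\gamma\cdot Ek}-1-\gamma\cdot Ek|\le\Lambda\delta^2$. Taking $k=k^0+v$ and using (A2) shows that

$$Y(v):=\sum_t\pi_t(v)\{h_t(Gv)+H_t(Gv)\cdot v\}\quad\text{satisfies}\quad\max_\Omega|Y|\le\Lambda(\tau+\delta^2). \tag{A7}$$

*Step 2: an upper bound on $H_t$.* Consider unknown dispersions. The matrix $A_{I_t}$ has full row rank, and the row space of $A$ contains $\mathbf 1$. So there is a unique linear decomposition

$$H_t=A^T\xi_t+e_t+e_t'+y_t\mathbf 1_{J_0},$$

where $e_t\in\ker A$ is supported on $I_t$, $e_t'$ is supported on the nonreference samples outside $I_t$, and $y_t$ is a scalar. For $v\in\Omega$ and $z=Gv$,

$$h_t+H_t\cdot v=\{h_t+\xi_t\cdot(s^*,z)+ty_t\}+e_t\cdot v+e'_t\cdot v+y_t(u-t).$$

When $t=0$ or $t=K$, the last two terms vanish after multiplication by $\pi_t(v)$, by (A3). Hence $Y(v)=\sum_af_a(Gv)\psi_a(v)$. The coefficients of types (i)–(iv) are given by the term in braces, $Ke_t$, $\bar te'_t$, and $y_t/T_0$. They are entire and bounded by $\Lambda$ on the polydisc of Lemma 5.

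Take $t=\lfloor K/2\rfloor$. Since $H_t\in\ker A$, it equals the orthogonal projection of $e_t+e_t'+y_t\mathbf 1_{J_0}$ on $\ker A$. Hence $\|H_t(z)\|\le C\max_a|f_a(z)|$. For a known dispersion, the same inequality holds with $t=0$, where the coefficients are simply $h_0$ and $KH_0$.

Lemma 5 and (A7) now give

$$\|H_t(z)\|\le\Lambda(\tau+\delta^2+e^{-D/4})\quad\text{when }\|z-z^*\|_\infty\le c_1K/D. \tag{A8}$$

*Step 3: a lower bound on $H_t$.* Choose unit vectors $e$ and $a$ with $Ee=\sigma a$ and $\sigma\ge\delta/\sqrt r$. On the region in (A8), the derivative of $e\cdot H_t(z)$ in the direction $a$ is

$$\sigma\int W\zeta^te^{\gamma\cdot z}(a\cdot\gamma)^2\,dF'\ge\delta/\Lambda .$$

Integrate this along a segment of length $c_1K/D$ starting at $z^*$. Since $D$ is polynomial in $K$, (A8) yields

$$\delta\le\Lambda(\tau+\delta^2+e^{-D/4}).$$

*Step 4: choice of $K$.* Take the smallest $K$ with $D\ge8\log(1/\delta)$. It is large when $\tau$ is small. We have $R=K$ for a known dispersion and $R\le CK^2$ otherwise. By the definition of $\kappa$, if $\varepsilon$ was chosen small enough, then $\log\Lambda\le(\log1/\delta)^{\kappa'}$ for small $\delta$.

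Since $\kappa'<1$, it follows that $\Lambda(\delta^2+e^{-D/4})\le2\Lambda\delta^2\le\delta/2$. Therefore

$$\delta\le2\tau\exp\{(\log1/\delta)^{\kappa'}\}.$$

If $\delta\ge\tau$, this implies (A6). If $\delta<\tau$, then (A6) is immediate. ∎

### A.5 *Proof of Theorem 3*

The proof uses moment matching, as in Wu and Yang (2016). The exponents to be matched are very closely spaced, so we first need a quantitative form of their linear independence. Related inequalities for polynomials on exponential curves appear in Coman and Poletsky (2003).

Put $N=n-d$. Choose $\kappa_1<\kappa_2<r/N$, and choose $\varepsilon>0$ with $\kappa_2(N/r+2\varepsilon)<1$. Redefine

$$K=\lceil(\log m)^{\kappa_2}\rceil,\qquad D=\lceil K^{N/r+2\varepsilon}\rceil=o(\log m),\qquad\delta_m=m^{-1/2}e^{K/2}.$$

Let $\mathcal G(c_0)$ be the set of $G$ that satisfy (4) for the full set of samples, with this $\varepsilon$ and with constant $c_0$. Its measure tends to one as $c_0\downarrow0$.

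Fix $G\in\mathcal G(c_0)$. In this section, constants depend only on $n$, $\Phi$, and the library sizes. How large $m$ must be may depend on $c_0$, but not otherwise on $G$.

**LEMMA 6:** *Let $s\in\mathbb N^d$ with $|s|\le K$. Let $f(\gamma)=\sum_kf_ke^{\gamma\cdot Gk}$, where the sum is over $k\in\mathbb N^n$ with $Sk=s$. For large $m$,*

$$\max_k|f_k|\le e^D\|f\|_{L^1([-1,1]^r)} .$$

*Proof.* Normalize so that $\max|f_k|=|f_{k^*}|=1$. There are at most $(K+1)^n$ points $Gk$. They have norm at most $K$ and are separated by at least $\sigma=c_0(2K)^{1-N/r-\varepsilon}$.

With $\mathcal T_j$ the Chebyshev polynomial of degree $j$, put

$$p(z)=\mathcal T_j\Big(1+\frac{\sigma^2-\|z-Gk^*\|^2}{2K^2}\Big)\Big/\mathcal T_j\Big(1+\frac{\sigma^2}{2K^2}\Big).$$

The denominator is at least $\tfrac12(1+\sigma/K)^j$. This exceeds $2(K+1)^n$ for $j=\lceil C(K/\sigma)\log K\rceil$. The numerator has modulus at most one at each $Gk\ne Gk^*$. Hence

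$$|p(\partial)f(0)|=\Big|\sum_kf_k\,p(Gk)\Big|\ge\tfrac12 .$$

The polynomial $p$ has degree $2j$, and the moduli of its coefficients sum to at most $C^j$.

Let $\tilde f$ be the Taylor polynomial of $f$ of degree $j^2$. Since $j\ge K$, it differs from $f$ by at most $e^{-j^2/2}$ on the cube. The Markov and Nikolskii inequalities give

$$\tfrac12\le|p(\partial)\tilde f(0)|\le e^{Cj\log j}\|\tilde f\|_1 .$$

So $\|f\|_1\ge e^{-Cj\log j}$, and $j\log j=o(D)$. ∎

*Step 1: matching moments.* Let $\mathrm{dist}(G,G')\le\delta_m$. After rotating the rows of $G'$, we have $\|G-G'\|_F\le\delta_m$. Let $U$ be the uniform distribution on $[-1,1]^{d+r}$, and put

$$\Delta(k)=\int e^{b\cdot Sk}(e^{\gamma\cdot G'k}-e^{\gamma\cdot Gk})\,dU,\qquad\text{so that}\qquad|\Delta(k)|\le\delta_mC^{|k|}.$$

By Lemma 6 and the Hahn–Banach theorem, for each $|s|\le K$ there is a function $w_s$ on $[-1,1]^r$ with

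$$\|w_s\|_\infty\le\delta_mC^D,\qquad\int w_s(\gamma)e^{\gamma\cdot Gk}d\gamma=\Delta(k)\quad\text{whenever }Sk=s .$$

Next, apply the Nikolskii and coefficient inequalities to polynomials in $e^{b_1},\dots,e^{b_d}$. By the same duality, there are functions $a_s$ on $[-1,1]^d$ with

$$\|a_s\|_\infty\le C^D,\qquad\int a_s(b)e^{b\cdot s'}db=1\{s=s'\}\quad\text{for }s'\in\{0,\dots,D\}^d .$$

Put $w(\beta)=\sum_{|s|\le K}a_s(b)w_s(\gamma)$. Then $\int w=\Delta(0)=0$ and $\|w\|_\infty\le\delta_mC^D\to0$. For large $m$, $U'=U+w\,d\beta$ is therefore a probability distribution with $U'\ge U/2$.

The remaining discrepancy $\widetilde\Delta(k)=\Delta(k)-\int e^{\beta\cdot Ak}w\,d\beta$ vanishes for $|k|\le K$. It equals $\Delta(k)$ for $K<|k|\le D$. For $|k|>D$, the factor $C^D$ is at most $C^{|k|}$. Hence

$$|\widetilde\Delta(k)|\le\delta_mC^{|k|}\,1\{|k|>K\}. \tag{A9}$$

*Step 2: closeness of the count distributions.* Fix $\phi\in\Phi$ and a small constant $\mu_0>0$. Draw $\beta$ from $U$ or $U'$, and add $\log\mu_0$ to each coordinate of $b$. Let $P$ be the resulting law of one gene under $(G',U)$, and let $P'$ be the law under $(G,U')$.

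Write $q_x=q_x(\phi)$. Given the means, the probability of $x\in\mathbb N^n$ is

$$\frac{q_x}{x!}\prod_j\mu_j^{x_j}(1+\phi\mu_j)^{-x_j-1/\phi}=\sum_{k\ge x}\frac{(-1)^{|k|-|x|}q_k\,\mu^k}{x!\,(k-x)!},$$

with the usual limit at $\phi=0$. The series converges absolutely when $\mu_0$ is small. The left side shows that $P(x)\ge c(q_x/x!)(c\mu_0)^{|x|}$. Also, since $1+l\phi\le(1+\phi)(l+1)$,

$$\frac{q_k}{x!\,(k-x)!}\le\frac{q_x}{x!}(2+2\phi)^{|k|},\qquad\frac{q_x}{x!}\le(1+\phi)^{|x|}.$$

There are at most $2^{|k|}$ vectors $x\le k$. Integrating the series and using (A9),

$$\chi^2(P',P)^{1/2}\le\sum_x\frac{|P'(x)-P(x)|}{P(x)^{1/2}}\le C\delta_m\sum_{|k|>K}(C\sqrt{\mu_0})^{|k|}\le\delta_me^{-K},$$

once $\mu_0$ is small enough. Thus $m\chi^2(P',P)\le e^{-K}\to0$. The laws of $m$ independent genes are therefore at total variation distance $o(1)$.

*Step 3: conclusion.* Take $B\ge7$ large enough that the shifted cube lies in $\{\|\beta\|\le B\}$. Both $U$ and $U'$ have $\int\gamma\gamma^T\succeq I/6$. Independent draws from either distribution thus satisfy assumptions 1–2 with probability tending to one, uniformly.

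Put $r_m=m^{-1/2}\exp\{(\log m)^{\kappa_1}\}$, and let $\mathcal A_m$ be the set of matrices satisfying (5). Suppose that $G\in\mathcal A_m\cap\mathcal G(c_0)$, that $G'\in\mathcal A_m$, and that $2r_m<\mathrm{dist}(G,G')\le\delta_m$. The events that $\widetilde G_m$ lies within $r_m$ of $G$ and within $r_m$ of $G'$ are disjoint. Each has probability at least $2/3-o(1)$ under its own law. For large $m$, this contradicts Step 2.

The space of row spaces is a compact manifold of dimension $r(N-r)\ge1$. A maximal $\delta_m$-separated subset of $\mathcal A_m\cap\mathcal G(c_0)$ has at most $C\delta_m^{-r(N-r)}$ points. By the preceding paragraph, balls of radius $2r_m$ about these points cover $\mathcal A_m\cap\mathcal G(c_0)$. Its outer measure is therefore at most $C(r_m/\delta_m)^{r(N-r)}\to0$. Letting $c_0\downarrow0$ completes the proof. ∎

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society, Series B* **32,** 283–301.

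Bonhomme, S. (2012). Functional differencing. *Econometrica* **80,** 1337–1385.

Cassels, J. W. S. (1959). *An Introduction to the Geometry of Numbers*. Berlin: Springer.

Chen, M., Fernández-Val, I., and Weidner, M. (2021). Nonlinear factor models for network and panel data. *Journal of Econometrics* **220,** 296–324.

Chen, X. and Storey, J. D. (2015). Consistent estimation of low-dimensional latent structure in high-dimensional data. arXiv:1510.03497.

Chen, Y., Li, X., and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association* **115,** 1756–1770.

Coman, D. and Poletsky, E. A. (2003). Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proceedings of the American Mathematical Society* **131,** 879–887.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

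DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Berlin: Springer.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Haberman, S. J. (2005). Identifiability of parameters in item response models with unconstrained ability distributions. ETS Research Report RR-05-24.

Jetter, K., Stöckler, J., and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Mathematics of Computation* **68,** 733–747.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics* **32,** 1781–1804.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* **27,** 887–906.

Leek, J. T. (2011). Asymptotic conditional singular value decomposition for high-dimensional genomic data. *Biometrics* **67,** 344–352.

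Leek, J. T. (2014). svaseq: Removing batch effects and other unwanted noise from sequencing data. *Nucleic Acids Research* **42,** e161.

Love, M. I., Huber, W., and Anders, S. (2014). Moderated estimation of fold change and dispersion for RNA-seq data with DESeq2. *Genome Biology* **15,** 550.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16,** 1–32.

Risso, D., Ngai, J., Speed, T. P., and Dudoit, S. (2014). Normalization of RNA-seq data using factor analysis of control genes or samples. *Nature Biotechnology* **32,** 896–902.

Townes, F. W., Hicks, S. C., Aryee, M. J., and Irizarry, R. A. (2019). Feature selection and dimension reduction for single-cell RNA-Seq based on a multinomial model. *Genome Biology* **20,** 295.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* **62,** 3702–3720.
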